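# EPIGRAPHS OF LAGRANGIAN-DUAL FUNCTIONS AND THE LIMITS OF SMOOTHNESS OF THE METRIC PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Zhao, Goh, and de Souza studied the gradient $g$ of the Moreau–Yosida regularization of a Lagrangian-dual function $\varphi$ through the projection $\Pi$ onto the epigraph of $\varphi$. They asked when $\Pi$ is piecewise smooth or semismooth. We prove that, for every finite convex function $\varphi$, the mapping $\Pi$ is piecewise $C^1$ if and only if $g$ is piecewise $C^1$ and $\varphi$ is piecewise $C^2$. We then consider programs with convex quadratic data whose inequality constraints define a nonempty bounded set. If at most $d\ge1$ of the functions are nonaffine, then $\Pi$ is semismooth of order $1/(2^d-1)$ at every point of the graph of $\varphi$. No constraint qualification is needed, and an example shows that the order is best possible for each $d$. For $C^\infty$ strictly convex data, $\Pi$ can fail to be semismooth even when $g$ is $C^\infty$.

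**Key words.** Lagrangian dual, Moreau–Yosida regularization, epigraph, metric projection, piecewise $C^k$ functions, order of semismoothness

**AMS subject classifications.** 90C25, 90C31, 49J52, 52A41

## 1. Introduction

We are concerned with the program

$$\min\{f(x): Ax=a,\ f_i(x)\le 0,\ i=1,\dots,\theta\},\tag{1}$$

where $f,f_1,\dots,f_\theta$ are convex $C^2$ functions on $\mathbb R^n$ and $A\in\mathbb R^{m\times n}$. Write $\mathcal F$ for the set defined by the inequalities. Relaxing the equations gives the Lagrangian-dual function

$$\varphi(w)=\sup\{w^T(Ax-a)-f(x):x\in\mathcal F\},\tag{2}$$

which we assume to be finite on $\mathbb R^m$. For a symmetric positive definite matrix $M$, its Moreau–Yosida regularization is

$$\eta(v)=\min_w\{\varphi(w)+\tfrac12\|w-v\|_M^2\}.$$

We denote the minimizer by $p(v)$, so that $g(v):=\nabla\eta(v)=M(v-p(v))$. Semismoothness of $g$, and its order, govern the convergence rate of the generalized Newton method [12].

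Meng, Zhao, Goh, and de Souza [9] approached $g$ in two ways. The first is to show that $\varphi$ is piecewise $C^2$ and apply a theorem of Mifflin, Qi, and Sun [10]. Their examples show that this fails for some very simple programs. The second, which builds on [8], derives piecewise smoothness or semismoothness of $g$ from the same property of the metric projection $\Pi$ onto $\operatorname{epi}\varphi$. Their paper ends by asking when $\Pi$ has these properties.

Strictly below the graph of $\varphi$, a change of variables shows that $\Pi$ has either property exactly when $g$ does (Proposition 1). The substance of the question therefore lies on the graph, where we obtain two main results.

The first is a rigidity theorem (Proposition 2): $\Pi$ is piecewise $C^1$ if and only if $g$ is piecewise $C^1$ and $\varphi$ is piecewise $C^2$. Thus no condition on the data can make $\Pi$ piecewise smooth everywhere unless it also makes $\varphi$ piecewise $C^2$. Suppose, in particular, that $\mathcal F$ is bounded, that active constraint gradients are linearly independent, and that each function in (1) is affine or has a positive definite Hessian. Then the criterion reduces to every subdifferential of $\varphi$ being a polytope (Proposition 3).

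The second gives the worst order of semismoothness on the graph for bounded $\mathcal F$, without constraint qualifications (Proposition 4). If each function is affine or has a positive definite Hessian, then $\Pi$ is strongly semismooth there. If the data are quadratic and at most $d\ge1$ functions are nonaffine, the order is $1/(2^d-1)$, whatever the dimensions and the number of affine constraints. Three examples show that this exponent is optimal, that the first assertion does not extend below the graph, and that strict convexity cannot replace positive definiteness.

The rigidity theorem is closest to the work of Holmes [7] and Fitzpatrick and Phelps [4]. They relate smoothness of the boundary of a convex body to smoothness of the projection outside it, with an invertibility hypothesis in the converse direction. In the piecewise setting, Pang and Ralph [11] and Mifflin, Qi, and Sun [10] give sufficient conditions of constant rank type. We know of no earlier result that recovers a piecewise $C^2$ representation from the projection. Semismoothness of the proximal mapping jointly in the point and a positive parameter is studied in [5].

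Concerning orders, Bolte, Daniilidis, and Lewis [1] guarantee some positive order for semialgebraic Lipschitz mappings, without giving its value. Chen, Ma, and Sun [2] used chains of squares to construct spectrahedral cones whose projections have order at most $1/(2^k-1)$, and they asked for bounds in the opposite direction. Their polar cones are, up to a reflection, epigraphs of functions of the form (2), and the loss occurs on the graph. Our extremal example uses their mechanism. What is new is the proof that no quadratic program with bounded $\mathcal F$ does worse on the graph than a single chain. That proof combines a logarithmic barrier [18] with the regularization, a combination suggested in [9] for computational purposes.

Section 2 collects the tools. Sections 3 and 4 treat piecewise smoothness and semismoothness, respectively, and section 5 contains closing remarks.

## 2. Preliminaries

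Norms without subscripts are Euclidean, and $C$ denotes a constant that may change from line to line. We need no assumption on the rank of $A$.

**Definition 1.** A continuous mapping is *piecewise $C^k$ near* a point if, on some neighborhood of that point, its value is always one of the values of finitely many $C^k$ mappings, called its *pieces*. It is *piecewise $C^k$* if this holds near every point.

Using cutoff functions, we take all pieces to be defined on the whole space. Finitely many pieces then suffice on a neighborhood of a compact set. The following facts are standard [14].

- **(P1)** A piecewise $C^1$ mapping is locally Lipschitz. The points near which it coincides with a single piece form a dense open set.
- **(P2)** Wherever such a mapping is differentiable, its Jacobian is that of a piece. Hence its Jacobians have only finitely many limits at any given point.
- **(P3)** If a convex function $\varphi$ has $C^1$ pieces $\varphi_i$, and $I(w):=\{i:w\in\operatorname{cl}\operatorname{int}\{\varphi=\varphi_i\}\}$, then $\partial\varphi(w)=\operatorname{conv}\{\nabla\varphi_i(w):i\in I(w)\}$.

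We also use the following observation.

- **(P4)** Let a closed convex set be described near $y$ by convex $C^2$ inequalities that are active at $y$ and have linearly independent gradients. Then the orthogonal projector onto the orthogonal complement of these gradients is a limit of Jacobians of the metric projection at points tending to $y$.

To see (P4), add $\varepsilon$ times the sum of the gradients to $y$, apply the implicit function theorem to the optimality conditions there, and let $\varepsilon\downarrow0$.

**Definition 2.** A locally Lipschitz mapping $F$ is *semismooth* at $\bar z$ if it is directionally differentiable there and

$$F(z)-F(\bar z)-V(z-\bar z)=o(\|z-\bar z\|)\qquad (z\to\bar z,\ V\in\partial F(z)),$$

where $\partial F$ is Clarke's Jacobian. It is *semismooth of order* $\gamma\in(0,1]$ if the remainder is $O(\|z-\bar z\|^{1+\gamma})$. Order $1$ is called *strong semismoothness*.

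By taking limits and convex combinations, it suffices to check the estimate for $V=F'(z)$ at points of differentiability.

Two classical theorems will be needed. *Hoffman's bound* [6] says that the distance to the solution set of a consistent linear system is at most a constant times the violation, and that the constant depends only on the coefficient matrix.

For *Whitney's theorem* [16], assign a polynomial $T_z$ of degree at most $k$ to each point $z$ of a bounded set. Suppose that, for $0\le j\le k$, the derivatives of order $j$ of $T_z-T_{z'}$ at $z'$ are $o(\|z-z'\|^{k-j})$, uniformly as $\|z-z'\|\to0$. Then the $T_z$ are the Taylor polynomials of one $C^k$ function on the whole space. The set need not be closed, since such data extend to its closure.

**Lemma 1.** *Piecewise $C^1$ smoothness, semismoothness, and semismoothness of order $\gamma$ are preserved by composition. They are also preserved by inversion of a locally bi-Lipschitz homeomorphism $F$ between open subsets of $\mathbb R^l$.*

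*Proof.* For composition see [3, 14]. If $F$ is piecewise $C^1$ near $\bar z$, retain only the pieces that agree with $F$ on open sets accumulating at $\bar z$. By (P1) they still represent $F$. Their Jacobians at $\bar z$ are nonsingular because $F$ is bi-Lipschitz, so their local inverses are pieces of $F^{-1}$.

Next, $F^{-1}$ is differentiable at $F(z)$ exactly when $F$ is differentiable at $z$. Its remainder in Definition 2 is that of $F$ multiplied by the bounded matrix $-F'(z)^{-1}$. Finally, if $F$ is directionally differentiable at $\bar z$, the mappings $h\mapsto(F(\bar z+th)-F(\bar z))/t$ converge locally uniformly to a bi-Lipschitz mapping. Hence their inverses converge as well. ∎

Define, for $v\in\mathbb R^m$ and $\tau>0$,

$$\begin{aligned}\Theta(v)&=(p(v),\varphi(p(v)))=\bigl(v-M^{-1}g(v),\ \eta(v)-\tfrac12\|g(v)\|^2_{M^{-1}}\bigr),\\ \Psi(v,\tau)&=\Theta(v)+\tau(g(v),-1).\end{aligned}\tag{3}$$

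For $M=\lambda I$ and $\tau=1/\lambda$, the passage from $\Pi$ to $g$ in the next statement is essentially [9, Propositions 11 and 12].

**Proposition 1.** *Let $\varphi$ be any finite convex function. Then $\Psi$ is a locally bi-Lipschitz homeomorphism onto the complement of $\operatorname{epi}\varphi$, and $\Pi(\Psi(v,\tau))=\Theta(v)$. Each of the three properties in Lemma 1 holds for $\Pi$ at $\Psi(v,\tau)$ if and only if it holds for $g$ at $v$.*

*Proof.* The normal cone of the epigraph at $(w,\varphi(w))$ consists of the vectors $\tau(\xi,-1)$ with $\tau\ge0$ and $\xi\in\partial\varphi(w)$. The mapping $v\mapsto(p(v),g(v))$ is a bijection onto the graph of $\partial\varphi$. Hence $\Psi$ is a bijection and $\Pi\circ\Psi=\Theta$.

If $z=(u,s)\notin\operatorname{epi}\varphi$ and $\Pi(z)=(w,t)$, then $\Psi^{-1}(z)$ is given by

$$\tau=t-s,\qquad v=w+M^{-1}(u-w)/\tau .$$

This is a $C^\infty$ function of $(z,\Pi(z))$, so both $\Psi$ and $\Psi^{-1}$ are locally Lipschitz.

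The function $\eta$ has a Lipschitz gradient and therefore has all three properties. By Lemma 1, a property of $g$ passes successively to $\Theta$, $\Psi$, $\Psi^{-1}$, and $\Pi$. A property of $\Pi$ passes to $\Psi^{-1}$, to $\Psi$, and to $(g,-1)=(\Psi-\Pi\circ\Psi)/\tau$. ∎

## 3. Piecewise smoothness of $\Pi$

We first show that a piecewise smooth gradient can be integrated. This is not automatic. Its pieces need not be gradients, and one piece may be active on infinitely many regions, with a different constant of integration on each.

**Lemma 2.** *Let $\psi$ be a $C^1$ function whose gradient is piecewise $C^1$ near $\bar v$. Then there are finitely many sets $S_k$, whose union is dense in a ball about $\bar v$, and functions $\psi_k\in C^2(\mathbb R^m)$ with the following property: $\psi$ is $C^2$ near each point of $S_k$, and $\psi$ and $\psi_k$ agree to second order at that point. In particular, $\psi$ is piecewise $C^2$ near $\bar v$.*

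*Proof.* Let $Y_1,\dots,Y_q$ be pieces of $\nabla\psi$ on a small closed ball. Consider the points near which $\nabla\psi$ coincides with a single piece $Y_j$. Divide them into finitely many classes according to $j$ and to the signs of all components of all differences $Y_i-Y_l$.

Let $v,v'$ belong to one class. Put $\delta=\|v'-v\|$ and, for $t\in[0,1]$,

$$v_t=(1-t)v+tv',\qquad L_i(t)=(1-t)Y_i(v)+tY_i(v').$$

Then $\|Y_i(v_t)-L_i(t)\|\le\sigma^2\delta$, where $0<\sigma=\sigma(\delta)\to0$ as $\delta\to0$, uniformly in $v$ and $v'$.

Suppose that $Y_i(v_t)=Y_l(v_t)$ for some $t\in[\sigma,1-\sigma]$. Each component of $L_i-L_l$ is affine and has the same sign at $0$ and $1$. Its absolute value at $t$ is therefore at least $\sigma$ times its largest absolute value on $[0,1]$. It follows that $\|L_i-L_l\|\le C\sigma\delta$ on $[0,1]$.

The closed sets $\{t\in[\sigma,1-\sigma]:\nabla\psi(v_t)=Y_i(v_t)\}$ cover an interval. Any two nonempty ones are thus joined by a chain of at most $q$ of them in which consecutive sets meet. Hence there is one index $i$ such that

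$$\|\nabla\psi(v_t)-L_i(t)\|\le C\sigma\delta$$

on $[\sigma,1-\sigma]$. By Lipschitz continuity, the same estimate holds on $[0,1]$. The trapezoidal rule is exact for $L_i$, so

$$\psi(v')-\psi(v)=\tfrac12(Y_j(v)+Y_j(v'))^T(v'-v)+O(\sigma\delta^2).$$

Since $Y_j$ is $C^1$, the second-order Taylor polynomials of $\psi$ satisfy Whitney's conditions on the class. Whitney's theorem supplies $\psi_k$. The closures of the classes cover the ball, which proves the last assertion. ∎

We can now prove the first main result.

**Proposition 2.** *Let $\varphi$ be any finite convex function on $\mathbb R^m$, and let $\bar z=(\bar w,\varphi(\bar w))$. The following are equivalent.*

*(a) $\Pi$ is piecewise $C^1$ near $\bar z$.*

*(b) $\varphi$ is piecewise $C^2$ near $\bar w$, and $g$ is piecewise $C^1$ near every point of $p^{-1}(\bar w)$.*

*Consequently, $\Pi$ is piecewise $C^1$ if and only if $\varphi$ is piecewise $C^2$ and $g$ is piecewise $C^1$.*

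*Proof.* The set $p^{-1}(\bar w)=\bar w+M^{-1}\partial\varphi(\bar w)$ is compact. Any neighborhood of it contains $p^{-1}(\operatorname{cl}O)$ when $O$ is a sufficiently small open ball about $\bar w$.

**(a) implies (b).** For $v\in p^{-1}(\bar w)$ we have $\Psi(v,\tau)\to\bar z$ as $\tau\downarrow0$. Proposition 1 therefore gives the assertion about $g$.

We next bound the curvature of $\varphi$. Suppose that $\varphi$ is $C^2$ near $w$. Let $P$ be the orthogonal projector onto $(\nabla\varphi(w),-1)^\perp$, and put $B=P\operatorname{diag}(\nabla^2\varphi(w),0)P$. Differentiating the relation $z=(w,\varphi(w))+\tau(\nabla\varphi(w),-1)$ gives

$$\Pi'(z)=(I+\tau B)^{-1}P\qquad(\tau>0).$$

The largest eigenvalue $\kappa$ of $B$ is at least $\|\nabla^2\varphi(w)\|/(1+\|\nabla\varphi(w)\|^2)$.

Suppose that $\kappa\to\infty$ along a sequence of such points tending to $\bar w$. For any $c>0$, the choice $\tau=c/\kappa$ then yields a limit of Jacobians at $\bar z$ with eigenvalue $1/(1+c)$. This contradicts (P2). Thus, for small $O$,

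$$\|\nabla^2\varphi(w)\|\le C\quad\text{whenever $w\in O$ and $\varphi$ is $C^2$ near $w$.}\tag{4}$$

Apply Lemma 2 to $\eta$ on finitely many balls covering $p^{-1}(\bar w)$, and shrink $O$ so that they cover $U=p^{-1}(O)$. Let $S_k$ and $\eta_k$ be the resulting sets and functions. Define

$$p_k=\mathrm{id}-M^{-1}\nabla\eta_k,\qquad R_k=\{v\in S_k\cap U:\det p_k'(v)\ne0\}.$$

The sets $p(R_k)$ together are dense in $O$. Indeed, suppose that they miss a nonempty open set $O'\subset O$. Each $v\in p^{-1}(O')$ is then a limit of points of some $S_k\setminus R_k$, so $p(v)=p_k(v)$ and $\det p_k'(v)=0$. Since $p$ is onto, $O'$ consists of critical values of finitely many $C^1$ mappings of $\mathbb R^m$ into itself. This contradicts Sard's theorem.

For $v\in R_k$, the mapping $p$ is a local $C^1$ diffeomorphism at $v$. Hence $\varphi$ is $C^2$ near $p(v)$, and

$$p_k'(v)^{-1}=I+M^{-1}\nabla^2\varphi(p(v)).$$

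By (4), $p_k'$ is nonsingular at every $v^*\in\operatorname{cl}R_k$. Let $\omega$ be the local inverse of $p_k$ at $v^*$, and set

$$\varphi_*(w)=\eta_k(\omega(w))-\tfrac12\|\omega(w)-w\|_M^2 .$$

Then $\nabla\varphi_*(w)=M(\omega(w)-w)$, so $\varphi_*$ is $C^2$. Moreover, $\varphi_*(p(v))=\varphi(p(v))$ for $v\in\operatorname{cl}R_k$ near $v^*$. The sets $\operatorname{cl}R_k$ are compact, and their images under $p$ cover $O$. Finitely many functions $\varphi_*$ therefore represent $\varphi$ on $O$.

**(b) implies (a).** Choose $O$ so that $\varphi$ has $C^2$ pieces $\varphi_i$ on $O$ and $g$ has $C^1$ pieces $g_j$ on a neighborhood of $X=p^{-1}(\operatorname{cl}O)$. Let $L>0$ be a Lipschitz constant of all $\nabla\varphi_i$ on $O$, and put $\tau_0=1/(2L)$. By Proposition 1, $\Pi$ has finitely many $C^1$ pieces $\Pi_l$ on a neighborhood of $\Psi(X\times\{\tau_0\})$.

For $z=\Psi(v,\tau)$ with $w=p(v)\in O$, write $y=\Pi(z)$ and $\nu=z-y$. By (P3), the normal cone $N(y)$ is generated by the columns $(\nabla\varphi_i(w),-1)$, $i\in I(w)$, of a matrix $G(w)$. Let $P_y$ be the orthogonal projector onto $N(y)^\perp$. The objects belonging to a second point $\tilde z$ carry tildes.

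Call $z$ *regular* if, near $v$, the mapping $g$ coincides with one piece $g_j$, and both $I(p(\cdot))$ and $\operatorname{rank}G(p(\cdot))$ are constant. The index set is upper semicontinuous, and the rank is lower semicontinuous where the index set is constant. Hence regular points form a dense open set. By Proposition 1, $\Pi$ is $C^1$ near each of them.

*Step 1: the Jacobian near the graph.* Suppose that $I(\tilde w)=I(w)$. The vector $\tilde\nu$ is $\tilde\tau$ times a convex combination of the columns of $G(\tilde w)$, and $P_yG(w)=0$. Therefore

$$\|P_y(\tilde z-z)-P_y(\tilde y-y)\|=\|P_y\tilde\nu\|\le L\tilde\tau\|\tilde y-y\|.\tag{5}$$

Now let $\Pi$ be differentiable at $z$, with the index set constant near $z$. The matrix $\Pi'(z)$ is symmetric because $\Pi$ is a gradient. It vanishes on the span of $N(y)$ because $\Pi$ is constant on $y+N(y)$. Together with (5), this gives

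$$P_y\Pi'(z)=\Pi'(z),\qquad\|\Pi'(z)-P_y\|\le L\tau.\tag{6}$$

*Step 2: a reference point at a fixed depth.* Let $z$ be regular. Let $\nu^b$ be $\tau_0$ times the average of the columns of $G(w)$, and put $z^b=y+\nu^b$. For $\tilde z$ near $z$, define

$$\Phi(\tilde z)=\tilde z+(I-P_{\tilde y})(\nu^b-\nu).$$

Constant rank makes $\Phi$ continuous, and $\Phi(z)=z^b$. The vector $\Phi(\tilde z)-\tilde y$ lies in the range of $G(\tilde w)$ and is close to $\nu^b$. The pseudoinverse of $G(\tilde w)$ is locally bounded, so this vector is a positive combination of the columns of $G(\tilde w)$.

Consequently $\Pi(\Phi(\tilde z))=\tilde y$, which also shows that $\Phi$ is injective. By invariance of domain, the image of $\Phi$ is a neighborhood of $z^b$. Thus the index set and the rank are constant near $z^b$.

Approach $z^b$ by points near which $\Pi$ coincides with one piece $\Pi_l$, and apply (6). We obtain $\Pi_l(z^b)=y$, and the symmetric matrix $W=\Pi_l'(z^b)$ satisfies

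$$P_yW=W,\qquad \|W-P_y\|\le\tfrac12.$$

In particular, $P_y=\chi(W)$ for the continuous function $\chi(s)=\min\{2s,1\}$.

Divide the regular points with $\tau<1$ into finitely many classes according to $(j,I(w),l)$. Within one class, $\|\tilde z^b-z^b\|\le C\|\tilde y-y\|$. Expanding $\Pi_l$ to first order at $z^b$, and using the formula for $P_y$, we get

$$(I-P_y)(\tilde y-y)=o(\|\tilde y-y\|),\qquad P_{\tilde y}-P_y=o(1),\tag{7}$$

uniformly on the class as $\|\tilde y-y\|\to0$.

*Step 3: extension.* We claim that, uniformly on each class as $\|\tilde z-z\|\to0$,

$$\tilde y-y-\Pi'(z)(\tilde z-z)=o(\|\tilde z-z\|),\qquad\Pi'(\tilde z)-\Pi'(z)=o(1).\tag{8}$$

The class is bounded, so it suffices to consider sequences of pairs with a common limit $z^*$. If $z^*$ lies on the graph, then $\tau,\tilde\tau\to0$, and (8) follows from (5)–(7).

Otherwise $z^*=\Psi(v^*,\tau^*)$ with $\tau^*>0$. Replace $g$ by $g_j$ in the right-hand sides of (3) to obtain $C^1$ mappings $\Theta_j$ and $\Psi_j$. The matrix $\Psi_j'(v^*,\tau^*)$ is a limit of Jacobians of the locally bi-Lipschitz mapping $\Psi$, so it is nonsingular. The mapping $\Theta_j\circ\Psi_j^{-1}$ is then $C^1$ near $z^*$. It eventually agrees with $\Pi$ near the points of both sequences, which proves (8).

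By Whitney's theorem, $\Pi$ agrees with a $C^1$ mapping on the closure of each class. These closures and the epigraph, on which $\Pi$ is the identity, cover a neighborhood of $\bar z$. This proves (a).

The global statement follows from the local one and Proposition 1. ∎

*Remark 1.* Neither condition in (b) implies the other. For the Euclidean norm on $\mathbb R^2$, the mapping $g$ is piecewise smooth while $\varphi$ is not piecewise $C^2$; see the formulas in [9, Examples 1 and 2]. Conversely, $\varphi(w)=\max\{w_1^2+w_2^2,w_3^2\}$ is piecewise $C^2$. Applying (P4) along the rays of the cone $w_1^2+w_2^2=w_3^2$ gives infinitely many limits of Jacobians of $\Pi$ at the origin. Hence $\Pi$, and therefore $g$, is not piecewise $C^1$.

We now return to program (1) and allow the mixed constraints considered in [9, Remark 4].

*Assumption 1.* $\mathcal F$ is nonempty and bounded.

*Assumption 2.* Each of $f,f_1,\dots,f_\theta$ either is affine or has a positive definite Hessian everywhere.

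**Proposition 3.** *Let Assumptions 1 and 2 hold, and let the active constraint gradients be linearly independent at every point of $\mathcal F$. Then $\Pi$ is piecewise $C^1$ near $(\bar w,\varphi(\bar w))$ if and only if $\partial\varphi(\bar w)$ is a polytope.*

*Proof.* Necessity follows from Proposition 2 and (P3).

For sufficiency, note that problem (2) has a unique multiplier $\lambda(w)$. It depends continuously on $w$, by compactness of $\mathcal F$ and linear independence. Let

$$\bar L(x)=f(x)-\bar w^T(Ax-a)+\sum_i\lambda_i(\bar w)f_i(x).$$

By Assumption 2, there are two cases.

Suppose first that $\bar L$ has a positive definite Hessian. Then the maximizer $x(w)$ is unique and continuous near $\bar w$. The implicit function theorem, applied to each possible active set, shows that it is piecewise $C^1$. So is $\nabla\varphi(w)=Ax(w)-a$. Lemma 2 shows that $\varphi$ is piecewise $C^2$ near $\bar w$, and Lemma 1 shows that $p=(\mathrm{id}+M^{-1}\nabla\varphi)^{-1}$ is piecewise $C^1$ near $p^{-1}(\bar w)$. Proposition 2 now applies.

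Otherwise $\bar L$ is affine, and hence constant. For $w$ near $\bar w$, the positive multipliers stay positive, so every maximizer for $w$ is also a maximizer for $\bar w$. Thus

$$\varphi(w)=\varphi(\bar w)+\max\{\xi^T(w-\bar w):\xi\in\partial\varphi(\bar w)\}$$

near $\bar w$. If $\partial\varphi(\bar w)$ is a polytope, the epigraph is locally polyhedral, and $\Pi$ is locally piecewise affine. ∎

## 4. Semismoothness of $\Pi$

### 4.1. The order on the graph

Besides Assumption 2, we consider quadratic data with possibly singular Hessians.

*Assumption 3.* The functions $f,f_1,\dots,f_\theta$ are convex polynomials of degree at most two, and at most $d$ of them are nonaffine, where $d\ge1$.

The next error bound goes back to Wang and Pang [15]. We include a proof because it matters that affine inequalities are not counted.

**Lemma 3.** *Let $S\neq\emptyset$ be the solution set of finitely many convex inequalities of degree at most two, of which at most $k$ are nonaffine. Let $r(x)\ge0$ be the largest violation at $x$. Then $\operatorname{dist}(x,S)\le Cr(x)^{2^{-k}}$ on each bounded set.*

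*Proof.* Let $D$ be the polyhedron defined by the affine inequalities. Hoffman's bound settles $k=0$ and, in general, lets us assume $x\in D$. Write the other inequalities as $q_i\le0$, with Hessians $Q_i$. If some point of $D$ satisfies them strictly, moving $x$ a distance $O(r(x))$ toward that point reaches $S$.

Otherwise some nontrivial nonnegative combination $q=\sum\alpha_iq_i$ is nonnegative on $D$ [13, Theorem 21.1]. Fix $\bar x\in S$, which then minimizes $q$ on $D$, and an index $i$ with $\alpha_i>0$. For $x\in D$,

$$\tfrac12\alpha_i(x-\bar x)^TQ_i(x-\bar x)\le q(x)\le Cr(x).$$

Replace $q_i\le0$ by its linearization at $\bar x$ together with $Q_i(x-\bar x)=0$. The solution set is unchanged, and the new violation at $x$ is at most $C\sqrt{r(x)}$. Induction on $k$ finishes the proof. ∎

Our second main result is the following.

**Proposition 4.** *Let Assumption 1 hold. At every point of the graph of $\varphi$, the projection $\Pi$ is semismooth of order $\gamma$, where*

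*(a) $\gamma=1$ under Assumption 2;*

*(b) $\gamma=1/(2^d-1)$ under Assumption 3.*

*Proof.* We show that $\Pi$ is almost positively homogeneous about the given point. The estimate is first proved for a barrier problem, uniformly in the barrier parameter.

*Step 1: normalization.* If $\mathcal F$ is a point, then $\varphi$ is affine and the claim is clear. Otherwise restrict $x$ to the affine hull of $\mathcal F$. Under either assumption, a constraint function that vanishes on $\mathcal F$ vanishes on this hull and can be deleted. The remaining constraints have a Slater point.

By translating $w$ and adding an affine function to $f$, we may assume that the given point of the graph is the origin. Then $\min_{\mathcal F}f=0$. Fix a minimizer $\bar x$.

*Step 2: the barrier problem.* Let $u\in\mathbb R^m$ and $\tau>0$, with $\rho=\|u\|+\tau$ small, and let $0<\mu\le\rho^3$. All constants below are independent of $u$, $\tau$, and $\mu$. Let $x$ minimize

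$$f(x)-u^T(Ax-a)+\tfrac\tau2\|Ax-a\|^2-\mu\sum_i\log(-f_i(x)).$$

Put $w=u-\tau(Ax-a)$ and $\lambda_i=-\mu/f_i(x)>0$. Then $\|w\|\le C\rho$ and

$$A^Tw=\nabla f(x)+\sum_i\lambda_i\nabla f_i(x).\tag{9}$$

The Hessian of the barrier objective is

$$K=H+\tau A^TA+\sum_i\frac{\lambda_i^2}{\mu}\nabla f_i(x)\nabla f_i(x)^T,\qquad H=\nabla^2f(x)+\sum_i\lambda_i\nabla^2f_i(x).$$

It is positive definite. Indeed, under either assumption every $f_i$ is constant along a null vector of $K$, while $\mathcal F$ is bounded. Thus $x=x(u,\tau)$ is $C^1$ for fixed $\mu$, and

$$\dot x:=\frac{d}{dt}x(tu,t\tau)\Big|_{t=1}\quad\text{satisfies}\quad K\dot x=A^Tw.$$

We shall prove that

$$f(x)\le C\rho^{1+\gamma},\qquad\tau\|A\dot x\|\le C\rho^{1+\gamma}.\tag{10}$$

*Step 3: two basic estimates.* Let $J\subset\{1,\dots,\theta\}$, and let $S_J$ be the set defined by $f\le0$ and $f_i\le0$ for $i\in J$. It contains $\bar x$. The convex function $f+\sum_{i\in J}\lambda_if_i$ is nonpositive on $S_J$. Its gradient inequality at $x$, combined with (9), gives

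$$f(x)\le\theta\mu+C\Bigl(\rho+\sum_{i\notin J}\lambda_i\Bigr)\operatorname{dist}(x,S_J).\tag{11}$$

Let $\Lambda$ be the compact set of multipliers of $\min_{\mathcal F}f$. By Slater's condition and (9), $\lambda$ stays bounded as $\rho\to0$, and its cluster points belong to $\Lambda$. For $\bar\lambda\in\Lambda$, the set $\{\lambda\ge0:2\lambda\ge\bar\lambda\}$ is a neighborhood of $\bar\lambda$ in the nonnegative orthant. For small $\rho$, we can therefore choose $\bar\lambda$ from a fixed finite subset of $\Lambda$ so that $\bar\lambda\le2\lambda$.

Put $\bar L=f+\sum\bar\lambda_if_i$ and $b=\nabla\bar L(x)$. Then $\bar L(\bar x)=0$, $\nabla\bar L(\bar x)=0$, and

$$0\le\bar L(x)\le f(x),\qquad\nabla^2\bar L(x)\preceq2H.$$

The function $\bar L$ is either a polynomial of degree at most two or strongly convex on $\mathcal F$. In both cases $(b^Th)^2\le Cf(x)\,h^THh$ for all $h$. Moreover, (9) can be written as

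$$A^Tw=b+\sum_i\beta_i\lambda_i\nabla f_i(x),\qquad\beta_i=1-\bar\lambda_i/\lambda_i\in[-1,1].\tag{12}$$

Let $e=\dot x^TK\dot x$. Taking the inner product of (12) with $\dot x$ gives $e\le C(\sqrt{f(x)}+\sqrt\mu)\sqrt e$. Hence

$$e\le C(f(x)+\mu),\qquad\tau^2\|A\dot x\|^2\le\rho e.\tag{13}$$

If $f(x)\le2\theta\mu$, this proves (10). We assume from now on that $f(x)>2\theta\mu$. Then $e\le Cf(x)$, and the term $\theta\mu$ in (11) can be absorbed into the left side.

*Step 4: proof of (10) under Assumption 2.* If $\bar L$ were affine, it would vanish identically. This would give $f(x)=-\sum\bar\lambda_if_i(x)\le2\theta\mu$, which we have excluded. Thus $\bar L$ is strongly convex on $\mathcal F$, so that $\|x-\bar x\|^2\le Cf(x)$ and $\|\dot x\|^2\le Ce$. Inequality (11), with all constraints in $J$, yields $f(x)\le C\rho^2$. Therefore $\|\dot x\|\le C\rho$, and (10) follows.

*Step 5: proof of (10) under Assumption 3.* With all constraints in $J$, (11) and Lemma 3 give $f(x)\le C\rho f(x)^{2^{-d}}$. That is,

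$$f(x)\le C\rho^{1+\gamma}.$$

Inserting this into (13) would give only the order $\gamma/2$. To recover the full order, we delete one constraint at a time.

Let $f_i$ be a nonaffine constraint, and let $J$ contain all indices except $i$. Lemma 3 now applies with $k=d-1$. Since $(1+\gamma)2^{1-d}=2\gamma$, we obtain

$$e\le Cf(x)\le C(\rho+\lambda_i)f(x)^{2^{1-d}}\le C(\rho+\lambda_i)\rho^{2\gamma}.\tag{14}$$

If $\lambda_i\le\rho$ for some nonaffine constraint, then (13) and (14) prove (10).

Suppose instead that $\lambda_i>\rho$ for every nonaffine constraint. Write $Q_0=\nabla^2f$ and $Q_i=\nabla^2f_i$. We have $\dot x^TQ_0\dot x\le e\le C\rho^{2\gamma}$. For each nonaffine constraint,

$$\dot x^TQ_i\dot x\le e/\lambda_i\le C\rho^{2\gamma},\qquad(\nabla f_i(x)^T\dot x)^2\le\mu e/\lambda_i^2\le C\rho^{2\gamma}.$$

Consider the following linear system in $h$:

- $Q_ih=Q_i\dot x$ for $i=0,\dots,\theta$;
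- $\nabla f_i(\bar x)^Th=\nabla f_i(\bar x)^T\dot x$ for each nonaffine constraint;
- $\nabla f_i^Th$ lies between $0$ and $\nabla f_i^T\dot x$ for each affine constraint.

Its coefficient matrix is fixed, and $\dot x$ is a solution. Since $\nabla f_i(x)=\nabla f_i(\bar x)+Q_i(x-\bar x)$, the preceding estimates show that $h=0$ violates it by at most $C\rho^\gamma$. Hoffman's bound provides a solution with $\|h\|\le C\rho^\gamma$.

By (12), the vector $\dot x$ minimizes

$$\zeta\mapsto\tfrac12\zeta^TH\zeta-b^T\zeta+\tfrac\tau2\|A\zeta\|^2+\sum_i\psi_i(\lambda_i\nabla f_i(x)^T\zeta),\qquad\psi_i(s)=\frac{s^2}{2\mu}-\beta_is.$$

Compare its values at $\dot x$ and at $h$. The first two terms agree, because $Q_i(h-\dot x)=0$ for all $i$ and $b=\nabla^2\bar L\,(x-\bar x)$. The terms of the nonaffine constraints agree as well. Each $\psi_i$ is convex, vanishes at $0$, and is at least $-\mu/2$. Hence the term of an affine constraint increases by at most $\mu/2$ in passing from $\dot x$ to $h$. We conclude that

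$$\tau\|A\dot x\|^2\le\tau\|Ah\|^2+\theta\mu .$$

Multiplying by $\tau\le\rho$ proves (10).

*Step 6: return to the projection.* Let $w_t$ minimize $\varphi(\cdot)+\|\cdot-tu\|^2/(2t\tau)$. As $\mu\downarrow0$, the barrier vector $w(tu,t\tau)$ tends to $w_t$, and the cluster points of $x(tu,t\tau)$ are maximizers in (2) for $w_t$. Also,

$$w(tu,t\tau)/t=u-\tau(Ax(tu,t\tau)-a).$$

By (10), the derivative of this expression is $O(\rho^{1+\gamma})$ for $t\in[\frac12,1]$ and $\mu\le(\rho/2)^3$. Integrating and letting $\mu\downarrow0$ gives

$$\|w_t-tw_1\|\le C(1-t)\rho^{1+\gamma}.$$

By (10) again, some maximizer $x^*$ for $w_1$ satisfies $f(x^*)\le C\rho^{1+\gamma}$. Using $x^*$ in (2), and the convexity of $\varphi$, we get

$$t\varphi(w_1)-(1-t)f(x^*)\le\varphi(tw_1)\le t\varphi(w_1).$$

Since $\varphi$ is Lipschitz, $|\varphi(w_t)-t\varphi(w_1)|\le C(1-t)\rho^{1+\gamma}$.

Every small $z\notin\operatorname{epi}\varphi$ has the form $(u,\varphi(w_1)-\tau)$ with $\rho\le2\|z\|$. The point $z_t=(tu,\varphi(w_t)-t\tau)$ projects onto $(w_t,\varphi(w_t))$. As $\Pi$ is nonexpansive,

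$$\|\Pi(tz)-t\Pi(z)\|\le\|tz-z_t\|+\|\Pi(z_t)-t\Pi(z)\|\le C(1-t)\|z\|^{1+\gamma}.$$

For $z\in\operatorname{epi}\varphi$ the left side is zero. Dividing by $1-t$ and letting $t\uparrow1$, we obtain

$$\|\Pi(z)-\Pi'(z)z\|\le C\|z\|^{1+\gamma}$$

at all small $z$ where $\Pi$ is differentiable. Finally, a metric projection is directionally differentiable at every point of its convex set [17]. ∎

*Remark 2.* Under Assumptions 1 and 2, Propositions 1 and 4 show that $\Pi$ is semismooth everywhere if and only if $g$ is. The same holds for each order $\gamma\in(0,1]$.

### 4.2. Sharpness

The first example shows that the exponent in Proposition 4(b) is optimal, even with a linear objective and one relaxed constraint. It is a single chain of squares of the kind used in [2].

*Example 1.* On $\mathbb R^{d+1}$, let $f(x)=x_d$, $Ax=x_0$, $a=0$, and

$$\mathcal F=\{x: x_{i-1}^2\le x_i\ (i=1,\dots,d),\ x_d\le1\}.$$

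Assumptions 1 and 3 hold. With $\gamma=1/(2^d-1)$, we have, for small $w$ and some $c>0$,

$$\varphi(w)=\max_{|t|\le1}\bigl(wt-t^{2^d}\bigr)=c|w|^{1+\gamma}.$$

Let $z=(w,\varphi(w))$ with $w>0$. By (P4), the projector $V$ onto the tangent direction of the graph belongs to $\partial\Pi(z)$. Then

$$\|\Pi(z)-\Pi(0)-Vz\|=\frac{w\varphi'(w)-\varphi(w)}{\sqrt{1+\varphi'(w)^2}}\sim c\gamma\|z\|^{1+\gamma}\qquad(w\downarrow0).$$

Thus no larger order is possible at the origin. In contrast, for $M=1$ the mapping $g$ is real analytic near $0$, since it is the local inverse of $t\mapsto t+2^dt^{2^d-1}$.

The second example shows that Proposition 4(a) does not extend below the graph, even under Slater's condition. It also shows that projections onto intersections of ellipsoids can have arbitrarily small orders.

*Example 2.* Let $k\ge2$. In the variables $(x,r)=(x_0,\dots,x_k,r)$, put

$$B=2\|x\|^2+r^2-r,\qquad q_1=x_1-x_0^2,\qquad q_i=x_i^2-x_0x_{i-1}\quad(2\le i\le k).$$

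Let $\mathcal F$ be defined by $B\le0$ and $B+q_i\le0$ for $i=1,\dots,k$. These $k+1$ functions have positive definite Hessians, and $(x,r)=(0,\frac12)$ is a Slater point. Take $f=0$, $A=M=I$, and $a=0$. Then $\varphi$ is the support function of $\mathcal F$, and $g$ is the projection onto $\mathcal F$.

For small $t>0$, define a curve $c(t)$ by

$$x_0=t,\qquad x_i=t^{1+2^{1-i}}\quad(1\le i\le k),$$

with $r$ the smaller root of $B=0$. All constraints are active at $c(t)$. Their gradients are linearly independent, since the Jacobian of $(q_1,\dots,q_k,B)$ with respect to $(x_1,\dots,x_k,r)$ is triangular with nonzero diagonal. By (P4), the projector $V$ onto $\mathbb Rc'(t)$ belongs to $\partial g(c(t))$.

The vector $c(t)-tc'(t)$ has $x_0$-component zero and $x_k$-component $-2^{1-k}t^{1+2^{1-k}}$. Meanwhile, $c'(t)$ tends to the unit vector of the $x_0$-axis. Consequently, for small $t$,

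$$\|g(c(t))-g(0)-Vc(t)\|=\|(I-V)(c(t)-tc'(t))\|\ge2^{-k}t^{1+2^{1-k}}.$$

Since $\|c(t)\|\sim t$, the order of $g$ at $0$ is at most $2^{1-k}$. By Proposition 1, the same bound holds for $\Pi$ at $\Psi(0,\tau)=(0,-\tau)$ for every $\tau>0$. Yet $\Pi$ is strongly semismooth at every point of the graph.

The last example shows that strict convexity cannot replace positive definiteness in Assumption 2, and that smoothness of $g$ does not imply semismoothness of $\Pi$ on the graph.

*Example 3.* Define $h\in C^\infty(\mathbb R)$ by $h(0)=h'(0)=0$ and

$$h''(t)=t^2e^{-1/t^2}\sin^2(1/t)\qquad(t\ne0).$$

This function is strictly convex, and $h''(t)\to1$ as $|t|\to\infty$. Let $f(x)=h(x_1)+x_2^2$, $Ax=x_1$, $a=0$, and $M=1$, with no inequality constraints. Then $\varphi=h^*$ is finite, and $g=(\mathrm{id}+h')^{-1}$ is $C^\infty$.

The points below the graph and their projections are

$$z(t,\tau)=\bigl(h'(t)+\tau t,\ th'(t)-h(t)-\tau\bigr),\qquad\Pi(z(t,\tau))=\bigl(h'(t),\ th'(t)-h(t)\bigr).$$

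Put $t_k=1/(k\pi)$, $w_k=h'(t_k)>0$, and $z_k=z(t_k,w_k)$. Since $h''(t_k)=0$, the Jacobian of $z(t,\tau)$ at $(t_k,w_k)$ has determinant $-w_k\ne0$, while that of $\Pi(z(t,\tau))$ vanishes. Hence $\Pi'(z_k)=0$. We have $z_k\to0$ and $\|z_k\|\le2w_k$, so

$$\|\Pi(z_k)-\Pi(0)-\Pi'(z_k)z_k\|\ge w_k\ge\tfrac12\|z_k\|.$$

Thus $\Pi$ is not semismooth at the origin. Adding the constraint $\|x\|^2\le1$ leaves $\varphi$ unchanged near $0$, so this failure also occurs under Assumption 1.

## 5. Conclusion

For a finite Lagrangian-dual function, the projection onto the epigraph is piecewise $C^1$ exactly when $\varphi$ is piecewise $C^2$ and $g$ is piecewise $C^1$. Semismoothness of the projection below the graph is equivalent to semismoothness of $g$. On the graph, for quadratic data with bounded $\mathcal F$ and at most $d$ nonaffine functions, the worst order is exactly $1/(2^d-1)$. For general smooth data, semismoothness can fail there altogether.

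Two questions are not settled here. One is whether Proposition 2 holds with $C^k$ and $C^{k+1}$ in place of $C^1$ and $C^2$; the sign argument in Lemma 2 is specific to affine approximations. The other is the exact worst order of $g$ for quadratic data without linear independence, for which Example 2 gives only an upper bound.
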